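# Tail $L^p$-median estimation for heavy tails: a short proof of asymptotic normality using a moving threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail $L^p$-median, $p\ge1$, is a risk measure that reduces to the Median Shortfall for $p=1$ and to the Conditional Tail Expectation for $p=2$. Gardes, Girard & Stupfler proved that its empirical estimator is asymptotically normal at intermediate levels. Their theorem assumes independent observations from a continuous heavy-tailed distribution whose tail index satisfies $2\gamma(p-1)<1$, together with a second-order condition and a bias condition. We give a short proof of the full theorem. The idea is to move the threshold in proportion to the parameter, so that the drift of the estimating equation comes only from the mean of a binomial count. Lyapunov's theorem then covers all $p\ge1$ at once. The proof simplifies the asymptotic variance, and shows that the von Mises condition can replace both the second-order and the bias conditions. For a negative second-order parameter, we also recover the same authors' extrapolation theorem under its original assumptions.

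**Keywords:** asymptotic normality, heavy tails, Lyapunov's theorem, random threshold, tail $L^p$-median, von Mises condition.

## 1 Introduction

In insurance and finance, the risk carried by a loss $X$ is often assessed through its distribution beyond a high quantile $q(\alpha)$. The median of this distribution is the Median Shortfall, and its mean is the Conditional Tail Expectation. Gardes, Girard & Stupfler (2020), hereafter GGS, connected the two by taking its $L^p$-median in the sense of Chen (1996). They called the result the tail $L^p$-median $m_p(\alpha)$. Their central result, Theorem 1, is the asymptotic normality of its empirical estimator in heavy-tailed models, at levels $\alpha_n\to1$ with $n(1-\alpha_n)\to\infty$.

Their proof, as summarised in their Section 4.1, has four components:

- the convexity lemmas of Geyer and Knight, which transfer the problem to the empirical criterion;
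- an $L^p$ version of Knight's identity, which splits this criterion into two terms;
- a Gaussian approximation of a tail process, for the first term, which is a generalised $L$-statistic;
- a dedicated real-analysis argument for the second term, a double integral of increments of a power function.

We know of no other proof. The closest simplification concerns explicit averages. Stupfler (2019) related average excesses above an order statistic to their counterparts above a non-random threshold, to which Lyapunov's theorem applies. Daouia *et al.* (2026) developed this derandomisation for mean excesses and the Expected Shortfall of heterogeneous data. We borrow this idea, and we borrow from Huber (1964) the device of reading the distribution of an M-estimator from the sign of a monotone score.

These two devices leave one difficulty. At the threshold $q(\alpha_n)$, the expected score must still be expanded in the parameter. The derivative of the score is singular for $1<p<2$, the score is discontinuous for $p=1$, and $X$ need not have a density.

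Our goal is to dispense with this expansion. When the parameter $m_p(\alpha_n)$ is multiplied by a factor close to 1, we multiply the threshold by the same factor. A heavy tail is nearly scale invariant, so the score remains centred to the required order. What changes is the expected number of exceedances, and this is immediate to compute. The argument thus becomes a version of the classical binomial proof for sample quantiles (Smirnov, 1949), and it uses none of the four components above. Beyond elementary probability, it needs only Lyapunov's theorem and two textbook facts on regular variation.

Section 2 characterises the $L^p$-median by its score. Section 3 describes the effect of moving the threshold. Section 4 states the limit theorems, first at intermediate levels and then at extreme levels. All proofs are in the Appendix, and no result of GGS is used in them.

## 2 Definition and score characterisation

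Throughout, $p\ge1$ and $X$ has a **continuous** distribution function $F$. We write $\overline F=1-F$ and $q(\alpha)=\inf\{x:F(x)\ge\alpha\}$, so that $\overline F(q(\alpha))=1-\alpha$.

If $\mathbb E|Y|^{p-1}<\infty$, the $L^p$-median $M(Y)$ is the smallest minimiser of
$$z\mapsto\mathbb E(|Y-z|^p-|Y|^p).$$
Taking the smallest minimiser is the convention of GGS.

**Definition 1** (GGS)**.** The tail $L^p$-median $m_p(\alpha)$ is the $L^p$-median of the distribution of $X$ given $X>q(\alpha)$.

Define the score by
$$\psi(x)=x^{p-1}\ \text{ if }x>0,\qquad \psi(x)=-|x|^{p-1}\ \text{ if }x\le0,$$
with $0^0=1$. It is nondecreasing, left-continuous, and continuous away from 0. The following characterisation is standard.

**Lemma 1.** *If $\mathbb E|Y|^{p-1}<\infty$, then for every $z\in\mathbb R$,*
$$M(Y)\le z\iff\mathbb E\psi(Y-z)\le0.$$
*If moreover $Y$ has no atoms, then $\mathbb E\psi(Y-M(Y))=0$.*

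In particular, $M(bY)=bM(Y)$ for $b>0$, and $Y\le Y'$ implies $M(Y)\le M(Y')$.

## 3 Asymptotic properties of the score above a high threshold

For $\gamma>0$, put $\ell(t)=t^{1/\gamma}\overline F(t)$. The two tail conditions of GGS can be written as follows.

$\mathcal C_1(\gamma)$: For all $x>0$, $\ell(tx)/\ell(t)\to1$ as $t\to\infty$.

$\mathcal C_2(\gamma,\rho,A)$: We have $\rho\le0$, the function $A$ has constant sign and tends to 0 at infinity, and, with $a(t)=A(1/\overline F(t))$,
$$\forall x>0,\quad\lim_{t\to\infty}\frac1{a(t)}\left(\frac{\ell(tx)}{\ell(t)}-1\right)=\frac{x^{\rho/\gamma}-1}{\gamma\rho}.\tag{1}$$

For $\rho=0$ the limit is $\gamma^{-2}\log x$. The second condition implies the first. We use two classical facts.

**(P) Potter's bound.** If $f>0$ is regularly varying with index $\tau$ and $\varepsilon>0$, then $f(tx)/f(t)\le2x^{\tau+\varepsilon}$ for all large $t$ and all $x\ge1$ (Bingham *et al.*, 1987, Theorem 1.5.6).

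**(U) Uniform convergence.** Under $\mathcal C_2(\gamma,\rho,A)$, the function $|a|$ is regularly varying with index $\rho/\gamma$ (de Haan & Ferreira, 2006, Theorems 2.3.3 and 2.3.9). Moreover, (1) holds uniformly on compact subsets of $(0,\infty)$ (Bingham *et al.*, 1987, Theorem 3.1.16, applied to $\log\ell$).

For $t>0$, let $Z_t$ have the distribution of $X/t$ given $X>t$. Let $Z$ be Pareto, with $\mathbb P(Z>x)=x^{-1/\gamma}$ for $x\ge1$. When $\gamma(p-1)<1$, set $\mu=M(Z)$.

**Proposition 1.** *Assume $\mathcal C_1(\gamma)$ with $\gamma(p-1)<1$. Let $t_n\to\infty$ and $z_n\to z\in\mathbb R$.*

(i) *The sequence $\psi(Z_{t_n}-z_n)$ converges in distribution to $\psi(Z-z)$, and is bounded in $L^j$ for every $j\ge1$ with $j\gamma(p-1)<1$. Hence its mean converges to that of $\psi(Z-z)$, and so does its second moment if $2\gamma(p-1)<1$.*

(ii) *We have $\mu>1$ and $M(Z_{t_n})\to\mu$.*

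Part (ii) recovers Proposition 2 of GGS.

From now on, $(\alpha_n)$ is an intermediate sequence: $\alpha_n\to1^-$ and $n(1-\alpha_n)\to\infty$. Write
$$k=\lfloor n(1-\alpha_n)\rfloor,\qquad q_n=q(\alpha_n),\qquad\mu_n=\frac{m_p(\alpha_n)}{q_n}=M(Z_{q_n}),\qquad\psi_n(x)=\psi(x-\mu_n).$$
We work under either of two hypotheses, the first being that of GGS.

**(H1)** Condition $\mathcal C_2(\gamma,\rho,A)$ holds and $\sqrt{n(1-\alpha_n)}\,A((1-\alpha_n)^{-1})=O(1)$.

**(H2)** The von Mises condition holds: $F$ is differentiable near $+\infty$ and $tF'(t)/\overline F(t)\to1/\gamma\in(0,\infty)$.

By Lemma 1, $\mathbb E\psi_n(Z_{q_n})=0$. The next result is the key to the paper. A relative change of order $k^{-1/2}$ in the threshold has a visible effect on the number of exceedances, but a negligible one on this centring.

**Proposition 2.** *Assume* (H1) *or* (H2)*, with $\gamma(p-1)<1$. Fix $u\in\mathbb R$ and let $t_n=q_n(1+u/\sqrt k)$. Then*
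$$n\overline F(t_n)=k-\frac u\gamma\sqrt k+o(\sqrt k)\qquad\text{and}\qquad\mathbb E\psi_n(Z_{t_n})=o(k^{-1/2}).$$

## 4 Estimating a tail $L^p$-median

Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$.

### 4.1 Intermediate case: the direct estimator

The direct estimator $\widehat m_p(\alpha_n)$ is the smallest minimiser of $m\mapsto\sum_{i=1}^k|X_{n-i+1,n}-m|^p$. Set
$$c=(\mu-1)^{p-1}=-\psi(1-\mu),\qquad\sigma^2=\mathbb E|Z-\mu|^{2(p-1)}.$$

**Theorem 1.** *Let $p\ge1$ and $2\gamma(p-1)<1$. Let $(\alpha_n)$ be intermediate, and assume* (H1) *or* (H2)*. Then*
$$\sqrt{n(1-\alpha_n)}\left(\frac{\widehat m_p(\alpha_n)}{m_p(\alpha_n)}-1\right)\xrightarrow{d}\mathcal N(0,V(p,\gamma)),\qquad V(p,\gamma)=\gamma^2\left(1+\frac{\sigma^2}{c^2}\right).$$

Under (H2), every intermediate sequence is allowed. The same is known for intermediate order statistics (de Haan & Ferreira, 2006, Theorem 2.2.1).

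GGS express the variance through the Beta function $B$ and the function
$$g_{s,\gamma}(t)=\int_t^1(1-w)^{s-1}w^{-1/\gamma-1}\,dw.$$
They define $\kappa=\kappa(p,\gamma)\in(0,1)$ by
$$g_{p,\gamma}(\kappa)=B(p,\gamma^{-1}-p+1).\tag{2}$$
Their variance is $V_1/V_2$, where
$$V_1=\frac{\kappa^{1/\gamma}}\gamma\Big[B(2p-1,\gamma^{-1}-2(p-1))+g_{2p-1,\gamma}(\kappa)\Big]+(1-\kappa)^{2(p-1)},$$
$$V_2=\left(\frac{p-1}\gamma\,\kappa^{1/\gamma}\Big[B(p-1,\gamma^{-1}-p+2)+g_{p-1,\gamma}(\kappa)\Big]\right)^2\quad\text{for }p>1,$$
and $V_2=\gamma^{-2}$ for $p=1$. A calculation on the Pareto distribution shows that the two expressions agree.

**Proposition 3.** *If $\gamma(p-1)<1$, then $\kappa=1/\mu$. If $2\gamma(p-1)<1$, then*
$$V_1=\kappa^{2(p-1)}(\sigma^2+c^2),\qquad V_2=\kappa^{2(p-1)}c^2/\gamma^2,$$
*so that $V=V_1/V_2$. As functions of $p$, both $V_2$ and $V$ are right-continuous at 1.*

Theorem 1 under (H1) and Proposition 3 together give every assertion of Theorem 1 of GGS.

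For $p=1$ we have $\sigma=c=1$, so $V=2\gamma^2$. For $p=2$ we have $\sigma^2/c^2=1/(1-2\gamma)$, so $V=2\gamma^2(1-\gamma)/(1-2\gamma)$. These are the known variances for the empirical Median Shortfall and Conditional Tail Expectation.

### 4.2 Extreme case: extrapolated estimators

Let $\beta_n\to1^-$ be such that $n(1-\beta_n)$ has a finite limit, and put $d_n=(1-\alpha_n)/(1-\beta_n)$, which tends to infinity. Given an estimator $\widehat\gamma_n$ of $\gamma$, GGS follow Weissman (1978) and define
$$\widehat m_p^W(\beta_n)=d_n^{\widehat\gamma_n}\,\widehat m_p(\alpha_n),\qquad\widetilde m_p^W(\beta_n)=d_n^{\widehat\gamma_n}\,\frac{X_{n-k,n}}{\kappa(p,\widehat\gamma_n)}.$$

**Theorem 2.** *Let $p\ge1$, let $(\alpha_n)$ be intermediate, and assume* (H1) *with $\rho<0$. Suppose that $\sqrt k/\log d_n\to\infty$ and $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}\xi$.*

(i) *If $2\gamma(p-1)<1$, then*
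$$\frac{\sqrt{n(1-\alpha_n)}}{\log d_n}\left(\frac{\widehat m_p^W(\beta_n)}{m_p(\beta_n)}-1\right)\xrightarrow{d}\xi.$$

(ii) *If $\gamma(p-1)<1$, the same convergence holds for $\widetilde m_p^W(\beta_n)$.*

This is Theorem 3 of GGS, except that in (ii) the bias term of (H1) need only be bounded rather than convergent. The proof uses the monotonicity of $M$ and requires no exact second-order expansion of $m_p$.

## Appendix A: Proofs of the auxiliary results

**Proof of Lemma 1.** Let $h(z)=\mathbb E\psi(Y-z)$. By dominated convergence, the convex criterion defining $M(Y)$ has right derivative $-ph$, and $h$ is right-continuous. The function $h$ is nonincreasing, positive near $-\infty$ and negative near $+\infty$. The smallest minimiser is therefore $\min\{z:h(z)\le0\}$. If $Y$ has no atoms, $h$ is continuous and vanishes at this point. ∎

**Proof of Proposition 1.** (i) Condition $\mathcal C_1(\gamma)$ gives $Z_{t_n}\xrightarrow{d}Z$. Since $Z$ has no atoms, the continuous mapping theorem gives the convergence in distribution. Next, $|\psi(Z_{t_n}-z_n)|\le CZ_{t_n}^{p-1}$ for a constant $C$. By (P), for any $\varepsilon>0$ and all large $t$,
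$$\mathbb P(Z_t>x)\le2x^{-1/\gamma+\varepsilon},\qquad x\ge1.\tag{3}$$
This gives the $L^j$ bounds. Convergence of the moments follows by uniform integrability.

(ii) The function $h(z)=\mathbb E\psi(Z-z)$ is positive at 1, strictly decreasing on $[1,\infty)$, and zero at $\mu$. Thus $\mu>1$, and $h(\mu-\eta)>0>h(\mu+\eta)$ for every $\eta>0$. By (i), these strict inequalities eventually hold with $Z_{t_n}$ in place of $Z$. Lemma 1 then gives $|M(Z_{t_n})-\mu|\le\eta$. ∎

**Proof of Proposition 2.** Let $r_n=1+u/\sqrt k$, and fix $\varepsilon>0$ such that $b:=1/\gamma-2\varepsilon>p-1$. We first show that
$$\frac{\ell(t_nx)}{\ell(q_nx)}=1+x^\varepsilon\,o(k^{-1/2})\quad\text{uniformly in }x\ge1.\tag{4}$$

Assume (H1). The limit in (1) is continuous and vanishes at 1, and $r_n\to1$. Hence (U) gives
$$\sup_{y\ge q_n}\frac1{|a(y)|}\left|\frac{\ell(r_ny)}{\ell(y)}-1\right|\to0.$$
By (P), $|a(q_nx)|\le2x^\varepsilon|a(q_n)|$ for large $n$ and all $x\ge1$. Since $a(q_n)=O(k^{-1/2})$, (4) follows.

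Under (H2), the derivative of $s\mapsto\log\ell(e^s)$ tends to 0. The mean value theorem gives $\mathcal C_1(\gamma)$ and, since $\log r_n=O(k^{-1/2})$, it also gives (4).

Taking $x=1$ in (4) yields
$$n\overline F(t_n)=n\overline F(q_n)\,r_n^{-1/\gamma}\big(1+o(k^{-1/2})\big).$$
As $n\overline F(q_n)=k+O(1)$, this is the first assertion.

Dividing (4) by its value at $x=1$ gives $\mathbb P(Z_{t_n}>x)/\mathbb P(Z_{q_n}>x)=1+x^\varepsilon o(k^{-1/2})$, uniformly in $x\ge1$. By (3), there is a sequence $\delta_n=o(k^{-1/2})$ such that, for large $n$,
$$|\mathbb P(Z_{t_n}>x)-\mathbb P(Z_{q_n}>x)|\le\delta_nx^{-b},\qquad x\ge1.$$
Since $\psi_n$ is nondecreasing and left-continuous, Tonelli's theorem shows that any random variable $Y\ge1$ satisfies
$$\mathbb E\psi_n(Y)-\psi_n(1)=\int_{[1,\infty)}\mathbb P(Y>x)\,d\psi_n(x).$$
Apply this to $Z_{t_n}$, to $Z_{q_n}$, and to a Pareto variable $Y$ with $\mathbb P(Y>x)=x^{-b}$. Because $\mathbb E\psi_n(Z_{q_n})=0$, we obtain
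$$|\mathbb E\psi_n(Z_{t_n})|\le\delta_n\big(\mathbb E\psi_n(Y)-\psi_n(1)\big).$$
The right-hand side is $O(\delta_n)$, because $\mu_n\to\mu$ and $\mathbb EY^{p-1}<\infty$. ∎

## Appendix B: Proofs of the main results

**Proof of Theorem 1.** Fix $u\in\mathbb R$ and let $t_n=q_n(1+u/\sqrt k)$, which is positive for large $n$.

*Step 1: inversion.* We have $m_p(\alpha_n)(1+u/\sqrt k)=t_n\mu_n$. Lemma 1, applied to the empirical distribution of the $k$ largest observations divided by $t_n$, gives
$$\sqrt k\left(\frac{\widehat m_p(\alpha_n)}{m_p(\alpha_n)}-1\right)\le u\iff S_n:=\sum_{i=1}^k\psi_n(X_{n-i+1,n}/t_n)\le0.\tag{5}$$

*Step 2: reduction to independent summands.* For fixed $x>0$, the number of observations above $xt_n$ is binomial with mean asymptotic to $kx^{-1/\gamma}$. By Chebyshev's inequality, with probability tending to 1, it is smaller than $k$ if $x>1$ and larger than $k$ if $x<1$. Therefore $X_{n-k,n}/t_n\to1$ in probability.

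Let $N$ be the number of observations above $t_n$. Proposition 2 and Chebyshev's inequality give $N-k=O_{\mathbb P}(\sqrt k)$.

Replacing the upper limit $k$ by $N$ in $S_n$ adds or removes $|N-k|$ terms. By monotonicity, all these terms lie between $\psi_n(1)$ and $\psi_n(X_{n-k,n}/t_n)$. Both bounds tend to $-c$ in probability, since $\mu_n\to\mu$ and $\psi$ is continuous at $1-\mu<0$. Hence
$$S_n=\sum_{i=1}^N\psi_n(X_{n-i+1,n}/t_n)+c(N-k)+o_{\mathbb P}(\sqrt k)=\sum_{i=1}^nW_{i,n}-ck+o_{\mathbb P}(\sqrt k),\tag{6}$$
where the variables
$$W_{i,n}=\big[\psi_n(X_i/t_n)+c\big]\mathbf 1_{\{X_i>t_n\}},\qquad1\le i\le n,$$
are independent and identically distributed.

*Step 3: the central limit theorem.* Choose $j>2$ with $j\gamma(p-1)<1$. Propositions 1 and 2, together with $\mathbb E\psi(Z-\mu)=0$, give
$$\begin{aligned}
n\,\mathbb EW_{1,n}&=n\overline F(t_n)\big[c+o(k^{-1/2})\big]=ck-\frac{cu}\gamma\sqrt k+o(\sqrt k),\\
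n\,\mathbb EW_{1,n}^2&=n\overline F(t_n)\,\mathbb E\big[(\psi_n(Z_{t_n})+c)^2\big]=k(\sigma^2+c^2)+o(k),\\
n\,\mathbb E|W_{1,n}|^j&=O(k)=o(k^{j/2}).
\end{aligned}$$
Also, $n(\mathbb EW_{1,n})^2=O(k^2/n)=o(k)$. Lyapunov's theorem and (6) yield
$$S_n/\sqrt k\xrightarrow{d}\mathcal N(-cu/\gamma,\ \sigma^2+c^2).$$
With $\Phi$ the standard normal distribution function, the probability of the event in (5) therefore tends to
$$\Phi\left(\frac{cu}{\gamma\sqrt{\sigma^2+c^2}}\right)=\Phi\left(\frac u{\sqrt{V(p,\gamma)}}\right).$$
Since $u$ is arbitrary and $k\sim n(1-\alpha_n)$, the theorem follows. ∎

**Proof of Proposition 3.** Put $\kappa=1/\mu$; we shall check that it solves (2). The variable $T=\kappa Z$ satisfies $\mathbb E\psi(T-1)=0$. Its density on $(\kappa,\infty)$ is
$$\gamma^{-1}\kappa^{1/\gamma}w^{-1/\gamma-1}=\frac{\mathbb P(T>w)}{\gamma w}.$$
For $-1<s<1/\gamma$, using the substitution $w=1/v$ in the first integral,
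$$\mathbb E\big[|T-1|^s\mathbf 1_{\{T>1\}}\big]=\frac{\kappa^{1/\gamma}}\gamma B(s+1,\gamma^{-1}-s),\qquad\mathbb E\big[|T-1|^s\mathbf 1_{\{T<1\}}\big]=\frac{\kappa^{1/\gamma}}\gamma g_{s+1,\gamma}(\kappa).$$

For $s=p-1$ these two expectations are equal. This is (2), whose solution is unique because $g_{p,\gamma}$ is strictly decreasing.

Taking $s=2(p-1)$ gives
$$V_1=\mathbb E|T-1|^{2(p-1)}+(1-\kappa)^{2(p-1)}=\kappa^{2(p-1)}(\sigma^2+c^2).$$

For $p>1$, taking $s=p-2$ gives $\sqrt{V_2}=(p-1)\mathbb E|T-1|^{p-2}$. The variable $(T-1)|T-1|^{p-2}=\psi(T-1)$ is centred, so
$$\begin{aligned}
\sqrt{V_2}&=(p-1)\,\mathbb E\big[T|T-1|^{p-2}\big]=\frac1\gamma\int_\kappa^\infty(p-1)|w-1|^{p-2}\,\mathbb P(T>w)\,dw\\
&=\frac{\mathbb E\psi(T-1)-\psi(\kappa-1)}\gamma=\frac{\kappa^{p-1}c}\gamma.
\end{aligned}$$
For $p=1$, the formula for $V_2$ holds by definition.

Finally, let $p\downarrow1$. By dominated convergence, $\mathbb E\psi(Z-z)\to2\mathbb P(Z>z)-1$. This limit is positive for $z<2^\gamma$ and negative for $z>2^\gamma$, so Lemma 1 gives $\mu\to2^\gamma>1$. It follows that $c\to1$ and, by dominated convergence again, $\sigma^2\to1$. Thus $V_2\to\gamma^{-2}$ and $V\to2\gamma^2$, which are their values at $p=1$. ∎

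**Proof of Theorem 2.** By (U), there is a constant $C$ such that $|\log\ell(tx)-\log\ell(t)|\le C|a(t)|$ for $x\in[1,2]$ and large $t$. By (P), $|a(2^it)|\le2\cdot2^{i\rho/(2\gamma)}|a(t)|$ for all integers $i\ge0$ and large $t$. Since $\rho<0$, summing over dyadic intervals gives
$$\sup_{y\ge q_n}|\log\ell(y)-\log\ell(q_n)|=O(k^{-1/2}).$$
Taking $y=q(\tau)$, we obtain
$$q(\tau)=q_n\left(\frac{1-\alpha_n}{1-\tau}\right)^\gamma e^{O(k^{-1/2})}\quad\text{uniformly in }\tau\in[\alpha_n,1).$$

Let $U$ be uniform on $(0,1)$. Then $q(1-(1-\beta)U)$ has the distribution of $X$ given $X>q(\beta)$, and $U^{-\gamma}$ has the distribution of $Z$. Since $M$ is monotone and scale equivariant, taking $\beta=\alpha_n$ and then $\beta=\beta_n$ gives
$$m_p(\alpha_n)=\mu q_n\,e^{O(k^{-1/2})},\qquad m_p(\beta_n)=\mu q_n\,d_n^\gamma\,e^{O(k^{-1/2})}.\tag{7}$$

In case (i), Theorem 1 and (7) show that $\widehat m_p(\alpha_n)=\mu q_n(1+O_{\mathbb P}(k^{-1/2}))$.

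In case (ii), take $t_n$ and $N$ as in the proof of Theorem 1. Proposition 2 and the central limit theorem for binomial variables give
$$\mathbb P(X_{n-k,n}\le t_n)=\mathbb P(N\le k)\to\Phi(u/\gamma)$$
for every $u$. Hence $X_{n-k,n}=q_n(1+O_{\mathbb P}(k^{-1/2}))$. Both sides of (2) are continuously differentiable in $(\kappa,\gamma)$, and $g_{p,\gamma}'(\kappa)<0$. By the implicit function theorem, $\kappa(p,\cdot)$ is continuously differentiable near $\gamma$. Thus $\kappa(p,\widehat\gamma_n)$ is defined with probability tending to 1, and
$$\frac{X_{n-k,n}}{\kappa(p,\widehat\gamma_n)}=\mu q_n\big(1+O_{\mathbb P}(k^{-1/2})\big).$$

In either case, by (7), the logarithm of the ratio of the extrapolated estimator to $m_p(\beta_n)$ equals
$$(\widehat\gamma_n-\gamma)\log d_n+O_{\mathbb P}(k^{-1/2}).$$
This quantity tends to 0 in probability. Multiplied by $\sqrt k/\log d_n$, it converges in distribution to $\xi$, because $d_n\to\infty$. The expansion $e^x-1\sim x$ at 0 completes the proof. ∎
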